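\documentclass[11pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dB}{\,d\overleftarrow{B}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{\bf A Peano theorem for backward doubly stochastic Volterra integral
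equations and an application to equations of Tsirelson type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Backward doubly stochastic Volterra integral equations
(BDSVIEs, for short) contain time-reversed forward stochastic Volterra equations,
which may have no strong solution when their coefficients are merely continuous.
We show that BDSVIEs are solvable nevertheless. In any dimension, a solution exists
on the given probability space if the generators $f(t,s,y,z)$ and $g(t,s,y,z)$ are
continuous and of linear growth in $(y,z)$, and $g$ is a strict contraction in $z$.
If $f$ is Lipschitz in $z$, a bounded and uniformly continuous dependence on $Z(s,t)$
is also allowed. In particular, multidimensional non-Markovian backward stochastic
differential equations with continuous generators of linear growth have adapted
solutions. The proof mollifies the equation at a random, adapted scale, which is
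selected by a Baire category argument. We also construct a scalar BDSVIE with
deterministic coefficients all of whose solutions depend on the forward Brownian
motion, although its data do not.

\medskip
\noindent{\bf Key words:} Backward doubly stochastic Volterra integral equations;
Continuous coefficients; Strong solutions; Tsirelson's equation; Baire category

\medskip
\noindent{\bf AMS subject classifications.} 60H10; 60H20; 54E52

\section{Introduction}

Fix $T>0$ and a complete probability space $(\Omega,\cF,\bP)$ carrying independent
Brownian motions $W$ in $\R^d$ and $B$ in $\R^l$, where $d,l\ge1$. Let $\cF^W_{s,t}$
and $\cF^B_{s,t}$ be the completed $\sigma$-fields of their increments on $[s,t]$, and put
\[
\cF^W_t=\cF^W_{0,t},\qquad \cF_t=\cF^W_t\vee\cF^B_{t,T},\qquad
\Delta=\{(t,s):0\le t\le s\le T\}.
\]
We study the $\R^k$-valued equation
\begin{equation}\label{main}
\begin{split}
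Y(t)=\psi(t)&+\int_t^Tf(t,s,Y(s),Z(t,s))\,ds\\
&+\int_t^Tg(t,s,Y(s),Z(t,s))\dB(s)-\int_t^TZ(t,s)\,dW(s),\qquad t\in[0,T],
\end{split}
\end{equation}
in which the integral against $B$ is a backward It\^o integral. This is a
{\it backward doubly stochastic Volterra integral equation} (BDSVIE, for short).
Shi, Wen and Xiong \cite{SWX} developed the theory of these equations, allowing $f$
and $g$ to depend also on $Z(s,t)$, as in the work of Yong \cite{Yong}. Other results
for Lipschitz coefficients are in Owo \cite{Owo}, Wen and Shi \cite{WS}, and Yang, Wu
and Guo \cite{YWG}. Our concern is with coefficients that are only continuous. Two
special cases show what is at stake.

\medskip

First, if $g$ and $B$ are absent and the data do not depend on $t$, then \eqref{main} is
the {\it backward stochastic differential equation} (BSDE, for short)
\begin{equation}\label{bsde}
Y(t)=\psi+\int_t^Tf(s,Y(s),Z(s))\,ds-\int_t^TZ(s)\,dW(s).
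\end{equation}
For $k=1$, Lepeltier and San Mart\'in \cite{LSM} solved \eqref{bsde} for continuous $f$
of linear growth by means of the comparison theorem. Shi, Gu and Liu \cite{SGL} did
the same for the scalar {\it backward doubly stochastic differential equations}
(BDSDEs, for short) of Pardoux and Peng \cite{PP}; see Gao, Hu and Wen \cite{GHW} for
recent work on BDSDEs under weak conditions. For $k\ge2$, the existence theorems known
to us need more structure. Hamad\`ene, Lepeltier and Peng \cite{HLP}, motivated by
nonzero-sum games, treated Markovian equations. Hamad\`ene \cite{Ham} treated
uniformly continuous generators with a diagonal dependence on $z$. Weak solutions,
which live on an enlarged space, were obtained for certain continuous generators by
Buckdahn, Engelbert and R\u a\c scanu \cite{BER}, and by Bouchemella and Raynaud de
Fitte \cite{BR}.

\medskip

Second, if the data depend neither on $W$ nor on $z$, one expects $Z=0$. Then
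\eqref{main} becomes
\begin{equation}\label{fwd}
Y(t)=\psi(t)+\int_t^Tf(t,s,Y(s))\,ds+\int_t^Tg(t,s,Y(s))\dB(s),
\end{equation}
a forward stochastic Volterra equation in the time $T-t$. Since the examples of
Tsirelson \cite{Tsi} and Barlow \cite{Bar}, it has been known that forward equations can
fail to have strong solutions, even with continuous coefficients.

\medskip

This raises a question: {\it do BDSVIEs inherit the obstruction of Tsirelson?}
Theorem 4.5 of \cite{SWX} states that a scalar BDSVIE with continuous $f$ of linear
growth and suitably Lipschitz $g$ has a solution, and even a minimal one. Its proof,
however, uses a comparison theorem that requires monotonicity in $y$, which is not
among the hypotheses. We shall see that under those hypotheses \eqref{fwd} may have
no solution, and \eqref{main} may have no minimal solution.

\medskip

The answer to the question is no, and our results are as follows.
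First, \eqref{main} has a solution for every $k$ whenever $f$ and $g$ are continuous
and of linear growth in $(y,z)$, and $g$ is a strict contraction in $z$
(Theorem \ref{thm:main}). This proves the existence statement of
\cite[Theorem 4.5]{SWX} and extends it to systems and to $g$ merely continuous in $y$.
It includes \eqref{bsde} for all $k$ (Corollary \ref{cor:bsde}), a case which to our
knowledge was open.
Second, if $f$ is Lipschitz in $z$, the generators may also depend on $Z(s,t)$ in a
bounded and uniformly continuous way (Theorem \ref{thm:M}).
Finally, we give bounded continuous deterministic coefficients for which \eqref{fwd}
has no solution while \eqref{main} has one (Theorem \ref{thm:tsi}). Thus a Brownian
motion that does not occur in the data can be what makes the equation solvable.

\medskip

The main tool is a selection theorem (Theorem \ref{thm:sel}). An increment of $W$ over a
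short interval can be used to draw one of several approximate solutions at random.
Just before that interval, the equation sees essentially their average, and suitable
averages converge strongly by Mazur's lemma. Such convexification is familiar in
discrete-time games; see Mertens and Parthasarathy \cite{MP}, and Harris, Reny and
Robson \cite{HRR}. Random subsequences at a single time are familiar too, for instance
from Kabanov and Stricker \cite{KS}. The difficulty here is that convergence is needed
at a dense set of times, while averaging at one time destroys what was achieved at
earlier times. We overcome it by passing to a minimal compact set of weak limits, a
device borrowed from metric fixed point theory (Kirk \cite{Kirk}), and applying Baire's
theorem in that set. The category method for existence problems goes back to Cellina
\cite{Cel}, and De Blasi and Pianigiani \cite{DP}.

\medskip

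Section 2 collects notation and estimates for Lipschitz equations. The selection
theorem is proved in Section 3 and the existence theorems in Section 4. Section 5
contains the examples.

\section{Preliminaries}

Let $H$ be a separable real Hilbert space. We write $|\cdot|$ for Euclidean and Hilbert
norms, and $\|\cdot\|$ for the norm of $L^2(\Omega;H)$. We use the following spaces of
jointly measurable, square integrable processes:
\[
\begin{array}{ll}
L^2_{\cF_T}(0,T;H):&\psi(t)\text{ is $\cF_T$-measurable};\\[2pt]
L^2_{\bF}(0,T;H):&Y(s)\text{ is $\cF_s$-measurable};\\[2pt]
L^2_{\bF}(\Delta;H),\ L^2_{\bF}([0,T]^2;H):&Z(t,s)\text{ is $\cF_s$-measurable}.
\end{array}
\]
Put $\cG_s=\cF^W_s\vee\cF^B_{0,T}$ and $\E_s=\E[\,\cdot\,|\cG_s]$. If $s\le r$ and $\eta$ is
$\cF_r$-measurable, then $\E_s\eta$ is measurable for $\cF^W_s\vee\cF^B_{r,T}$, hence for
every $\cF_u$ with $u\in[s,r]$.

\begin{definition}
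A pair $(Y,Z)\in L^2_\bF(0,T;\R^k)\times L^2_\bF(\Delta;\R^{k\times d})$ is a {\it solution}
of \eqref{main} if the equation holds a.s.\ for a.e.\ $t$. It is an {\it M-solution} if
moreover $Z\in L^2_\bF([0,T]^2;\R^{k\times d})$ and
\begin{equation}\label{Mcond}
Y(t)=\E_0Y(t)+\int_0^tZ(t,s)\,dW(s),\qquad\text{a.e. }t\in[0,T].
\end{equation}
\end{definition}

For $t<s$, the variable $Z(s,t)$ given by \eqref{Mcond} is
$\cF^W_t\vee\cF^B_{s,T}$-measurable, and so $\cF_s$-measurable. The free term
$\psi\in L^2_{\cF_T}(0,T;\R^k)$ is fixed from now on.

\begin{itemize}
\item[{\bf(H1)}] The maps $f$ and $g$ from $\Omega\times\Delta\times\R^k\times\R^{k\times d}$
to $\R^k$ and $\R^{k\times l}$ are jointly measurable, $\cF_s$-measurable for fixed
$(t,s,y,z)$, and continuous in $(y,z)$. There are $\ell\in L^2_\bF(\Delta;\R)$, $c>0$ and
$\alpha\in(0,1)$ such that
\[
\begin{cases}
|f(t,s,y,z)|\le\ell(t,s)+c(|y|+|z|),\qquad |g(t,s,y,0)|\le\ell(t,s)+c|y|,\\
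|g(t,s,y,z)-g(t,s,y,z')|^2\le\alpha|z-z'|^2.
\end{cases}
\]
\end{itemize}
We extend $f$, $g$ and $\ell$ by zero to $t>s$.

An $H$-valued {\it It\^o process} is a process $X$ with $X(u)\in L^2(\cF_u;H)$ for all $u$ and
\begin{equation}\label{ito}
X(u)=X(T)+\int_u^TF(s)\,ds+\int_u^TG(s)\dB(s)-\int_u^TV(s)\,dW(s),
\end{equation}
where $(F,G,V)\in L^2_\bF(0,T;H\times H^l\times H^d)$. It is continuous as a map from
$[0,T]$ to $L^2(\Omega;H)$. The next proposition comes from Pardoux and Peng
\cite[Section 1]{PP}. Part (ii) is their It\^o formula, applied to each coordinate of
$\one_A(X-a)$ on $[s,r]$.

\begin{proposition}\label{prop:PP}
{\rm(i)} Let $b(s,z)$ and $\sigma(s,z)$ be jointly measurable, with values in $\R^k$ and
$\R^{k\times l}$, and in $L^2_\bF$ for each $z$. Suppose that $b$ is uniformly Lipschitz in $z$
and that $|\sigma(s,z)-\sigma(s,z')|^2\le\alpha|z-z'|^2$ with $\alpha<1$. Then for each
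terminal value in $L^2(\cF_T;\R^k)$ there is a unique It\^o process with $F=b(\cdot,V)$
and $G=\sigma(\cdot,V)$.

{\rm(ii)} For an It\^o process $X$, times $s\le r$, a set $A\in\cF^W_s$ and
$a\in L^2(\cF^W_s\vee\cF^B_{r,T};H)$,
\begin{equation}\label{energy}
\E\one_A\Big[|X(s)-a|^2+\int_s^r|V|^2du\Big]
=\E\one_A\Big[|X(r)-a|^2+\int_s^r\big(2\langle X-a,F\rangle+|G|^2\big)du\Big].
\end{equation}
\end{proposition}

We close this section with the Lipschitz case. Given an input $y\in L^2_\bF(0,T;\R^k)$,
consider the BDSDEs on $u\in[0,T]$, with parameter $t$,
\begin{equation}\label{param}
\begin{split}
\lambda(t,u)=\psi(t)&+\int_u^Tf(t,s,y(s),Z(t,s))\,ds\\
&+\int_u^Tg(t,s,y(s),Z(t,s))\dB(s)-\int_u^TZ(t,s)\,dW(s).
\end{split}
\end{equation}
Set $\xi(t)=|\psi(t)|^2+\int_t^T\ell(t,s)^2ds$ and $\Xi_0=\int_0^T\xi(t)\,dt$. The letter $C$
denotes constants depending only on $c$, $\alpha$ and $T$. With $\theta=(1+\alpha)/2<1$,
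(H1) gives
\begin{equation}\label{ggrowth}
|g(t,s,y,z)|^2\le\theta|z|^2+C\big(\ell(t,s)^2+|y|^2\big).
\end{equation}

\begin{lemma}\label{lem:lip}
Assume {\rm(H1)}, and let $f$ and $g$ be uniformly Lipschitz in $(y,z)$. Let $r\in[0,T]$
and $A\in\cF^W_r$.

{\rm(i)} For each input $y$ and a.e.\ $t$, equation \eqref{param} has a unique solution, and
\begin{equation}\label{est1}
\E\one_A\Big[|\lambda(t,r)|^2+\int_r^T|Z(t,s)|^2ds\Big]
\le C\,\E\one_A\Big[\xi(t)+\int_r^T|y(s)|^2ds\Big].
\end{equation}

{\rm(ii)} Exactly one input $y=Y$ satisfies $\lambda(t,t)=Y(t)$ a.e. The corresponding pair
$(Y,Z)$ is an M-solution of \eqref{main}, and
\begin{equation}\label{est2}
\E\one_A\int_r^T|Y(s)|^2ds\le C\,\E\one_A\Xi_0,\qquad
\E|Y(t)|^2\le C\,\E[\xi(t)+\Xi_0]\quad\text{for a.e. }t.
\end{equation}

{\rm(iii)} Let $(f',g')$ be a second pair of such generators. If it agrees with $(f,g)$ for
$\omega\in A$ and $r\le t\le s$, then $Y=Y'$ on $A\times[r,T]$. If it agrees with $(f,g)$ for
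$\omega\in A$, $s\ge r$ and all $t$, and the inputs agree on $A\times[r,T]$, then
$\lambda(\cdot,u)=\lambda'(\cdot,u)$ on $A$ for all $u\ge r$.
\end{lemma}

\begin{proof}
Proposition \ref{prop:PP}(i) solves \eqref{param}. The solution is a limit of Picard
iterates, so it can be taken jointly measurable in $t$. For \eqref{est1}, apply
\eqref{energy} with $a=0$ on $[u,T]$, $u\ge r$. Use \eqref{ggrowth} and
$2|\lambda||f|\le\frac{1-\theta}{2}|Z|^2+C(|\lambda|^2+\ell^2+|y|^2)$, and then Gronwall's lemma.

The same computation applies to a difference of two solutions. If the generators with
first argument $t$ agree on $A\times[u,T]$, where $u\ge r$, it gives
\begin{equation}\label{diff}
\E\one_A|\lambda(t,u)-\lambda'(t,u)|^2\le L\,\E\one_A\int_u^T|y(s)-y'(s)|^2ds,
\end{equation}
with $L$ depending also on the Lipschitz constants. Take $u=t$ and $A=\Omega$. Then the
map $y\mapsto(\lambda(t,t))_t$ is a contraction for the norm
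$(\E\int_0^Te^{2Lt}|y(t)|^2dt)^{1/2}$. Its fixed point solves \eqref{main}, and
\eqref{Mcond} holds because $f=g=0$ for $s<t$.

For $t\ge r$, \eqref{est1} at time $t$ gives
$\E\one_A|Y(t)|^2\le C\,\E\one_A[\xi(t)+\int_t^T|Y|^2ds]$, and Gronwall's lemma yields
\eqref{est2}. The first claim of (iii) follows from \eqref{diff} with $u=t$ and Gronwall's
lemma. The second follows directly from \eqref{diff}.
\end{proof}

\section{Selection theorem for It\^o processes}

In this section no equation is involved. We show that bounded families of It\^o processes
contain strongly convergent sequences, provided their members can be pasted together
along events of $W$.

\begin{definition}
Let $\cA$ be a family of $H$-valued It\^o processes. It is {\it dominated} if there are
$\Xi\in L^1(\Omega)$, $h\in L^1(0,T)$, $K>0$ and $\theta\in(0,1)$ such that every member,
written as in \eqref{ito}, satisfies
\begin{gather}
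\E\big[|X(u)|^2\,\big|\,\cF^W_u\big]\le\E[\Xi\,|\,\cF^W_u]\ \text{ for all }u,\qquad
\E\int_0^T(|F|^2+|V|^2)\,du\le K,\label{dom1}\\
\E|G(u)|^2\le\theta\,\E|V(u)|^2+h(u)\ \text{ for a.e. }u.\label{dom2}
\end{gather}
It is {\it stable under pasting} if, for every $r\in(0,T)$, every finite partition
$A_1,\dots,A_N\in\cF^W_r$ of $\Omega$ and all $X^1,\dots,X^N\in\cA$, some $X\in\cA$ satisfies
$X(u)=\sum_i\one_{A_i}X^i(u)$ for all $u\in[r,T]$. Nothing is required of $X$ before time $r$.
\end{definition}

\begin{theorem}\label{thm:sel}
Let $\cA_1\supset\cA_2\supset\cdots$ be nonempty families of $H$-valued It\^o processes, each
stable under pasting, with $\cA_1$ dominated. Then there are $X^n\in\cA_n$ such that
$X^n(u)$ converges strongly in $L^2(\Omega;H)$ for every $u\in[0,T)$.
\end{theorem}

The hypotheses of the theorem are in force for the rest of this section.

\subsection{Short time intervals}

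The first lemma says that a fluctuation due to $W$ on a short interval loses a fixed
fraction of its size when the interval is crossed backwards.

\begin{lemma}\label{lem:layer}
There is a function $\varpi$ with $\varpi(0+)=0$ such that, for all $X\in\cA_1$ and $s<r$,
\begin{equation}\label{layer}
\|X(s)-\E_sX(r)\|\le\sqrt\theta\,\|X(r)-\E_sX(r)\|+\varpi(r-s).
\end{equation}
\end{lemma}

\begin{proof}
Put $a=\E_sX(r)$ and
\[
x=\|X(s)-a\|^2,\quad x'=\|X(r)-a\|^2,\quad
\gamma=\E\int_s^r|G|^2du,\quad v=\E\int_s^r|V|^2du.
\]
These numbers are uniformly bounded. Below, $o(1)$ tends to zero with $r-s$, uniformly in
$X$ and $s$. By \eqref{dom1} and the Cauchy--Schwarz inequality, the term containing $F$ in
\eqref{energy} is $O(\sqrt{r-s})$. Hence $x+v=x'+\gamma+o(1)$. By \eqref{dom2},
$\gamma\le\theta v+o(1)$. Applying $\E_s$ to \eqref{ito} on $[s,r]$ gives
\[
X(s)-a=\E_s\Big[\int_s^rF\,du+\int_s^rG\dB\Big],
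\]
so $x\le\gamma+o(1)$. Therefore
\[
\theta x'=\theta x+\theta v-\theta\gamma+o(1)\ge\theta x+(1-\theta)\gamma-o(1)\ge x-o(1).\qedhere
\]
\end{proof}

The second lemma is the only place where we use that $W$ is really present.

\begin{lemma}\label{lem:mix}
Let $s<r$ and let $(p_i)$ be a finite probability vector. There are partitions
$(A^j_i)_i\subset\cF^W_r$ of $\Omega$, $j=1,2,\dots$, such that for every $i$, every
$\chi\in L^1(\Omega)$ and every $\eta\in L^2(\Omega;H)$,
\[
\E[\one_{A^j_i}\chi]\to p_i\E\chi,\qquad
\big\|\E_s[\one_{A^j_i}\eta]-p_i\E_s\eta\big\|\to0\qquad(j\to\infty).
\]
\end{lemma}

\begin{proof}
Choose infinitely many disjoint subintervals of $(s,r)$. Use the increment of $W$ over the
$j$-th one to define a partition with $\bP(A^j_i)=p_i$. For fixed $i$, the variables
$e_j=\one_{A^j_i}-p_i$ are centered, bounded by $1$, independent, and jointly independent of
$\cG_s$. The subspaces $e_jL^2(\cG_s;H)$ are thus orthogonal, and Bessel's inequality gives
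$\sum_j\|\E_s[e_j\eta]\|^2\le\|\eta\|^2$. This proves the second limit. The first follows for
$\chi\in L^2$ by taking expectations in the scalar case, and for $\chi\in L^1$ by density.
\end{proof}

\subsection{A compact space of weak limits}

Fix a countable dense set $D\subset(0,T)$. For $u\in D$, let $\cR_u$ be the set of pairs
$(m,v)\in L^2(\cF_u;H)\times L^1(\cF^W_u)$ such that
\[
\E\big[|m|^2\,\big|\,\cF^W_u\big]\le v\le\E[\Xi\,|\,\cF^W_u].
\]
This set is convex and norm closed. Its first components are bounded in $L^2$, and its
second components are uniformly integrable. So it is weakly compact, and its weak
topology is metrizable by separability. Hence $\cR=\prod_{u\in D}\cR_u$ is a compact
metrizable space. We write its points as $\mu=(\mu_u)_{u\in D}$, with
$\mu_u=(m_u(\mu),v_u(\mu))$. Indices of coordinates always lie in $D$.

For $a\in L^2(\Omega;H)$, define nonnegative numbers $\delta_u(\mu)$ and $q_u(\mu,a)$ by
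\[
\delta_u(\mu)^2=\E v_u-\|m_u\|^2,\qquad
q_u(\mu,a)^2=\delta_u(\mu)^2+\|m_u-a\|^2=\E v_u-2\E\langle m_u,a\rangle+\|a\|^2 .
\]
The function $q_u$ is continuous in $\mu$ and $1$-Lipschitz in $a$. The {\it defect}
$\delta_u$ is upper semicontinuous, so $\{\delta_u=0\}$ is a $G_\delta$ set. Also,
\begin{equation}\label{local}
\delta_u(\mu)=0\quad\Longleftrightarrow\quad v_u=\E\big[|m_u|^2\,\big|\,\cF^W_u\big]\ \text{ a.s.}
\end{equation}

Each $X\in\cA_1$ defines a point $[X]=\big(X(u),\E[|X(u)|^2|\cF^W_u]\big)_{u\in D}$ of $\cR$,
all of whose defects vanish. Let $\overline\cA_n$ be the closure of $\{[X]:X\in\cA_n\}$.
If $[X^n]\to\mu$, then
\begin{equation}\label{meaning}
\|X^n(u)-a\|\to q_u(\mu,a),\quad\text{and in particular}\quad
\|X^n(u)-m_u(\mu)\|\to\delta_u(\mu).
\end{equation}

\begin{lemma}\label{lem:limits}
Let $\mu\in\overline\cA_1$.

{\rm(i)} The map $u\mapsto m_u(\mu)$ extends to an It\^o process. In particular, it is strongly
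continuous.

{\rm(ii)} If $s<r$ in $D$ and $\delta_r(\mu)=0$, then, with $m_r=m_r(\mu)$,
\[
q_s(\mu,\E_sm_r)\le\sqrt\theta\,\|m_r-\E_sm_r\|+\varpi(r-s).
\]
\end{lemma}

\begin{proof}
Let $[X^n]\to\mu$. Along a subsequence, $X^n(T)$, $F^n$, $G^n$ and $V^n$ converge weakly in
$L^2$. The linear relation \eqref{ito} passes to the limit, which proves (i). In (ii),
$X^n(r)\to m_r$ strongly by \eqref{meaning}, so we may pass to the limit in \eqref{layer}.
\end{proof}

For $\mu\in\overline\cA_1$ and $r\in D$, define the compact set
\[
\Phi_r(\mu)=\{\nu\in\overline\cA_1:\ \nu_u=\mu_u\text{ for all }u>r\}.
\]
By Lemma \ref{lem:limits}(i), $m_r(\nu)=m_r(\mu)$ for $\nu\in\Phi_r(\mu)$. Consequently,
\begin{equation}\label{fibre}
\delta_r(\nu)=q_r(\nu,m_r(\mu))\ \text{ is a continuous function of }\nu\in\Phi_r(\mu).
\end{equation}
We consider two properties of a set $S\subset\overline\cA_1$ at a time $r\in D$.
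\begin{itemize}
\item[(P$_r$)] For every finite partition $(A_i)\subset\cF^W_r$ and all $\mu^i\in S$, some
$\nu\in S$ satisfies $\nu_u=\sum_i\one_{A_i}\mu^i_u$ for all $u\ge r$.
\item[(Q$_r$)] For every $\mu\in S$, some $\nu\in S\cap\Phi_r(\mu)$ satisfies $\delta_r(\nu)=0$.
\end{itemize}
By \eqref{local}, if $u\ge r$ and all the $\mu^i$ in (P$_r$) have zero defect at $u$, then so
does $\nu$. Property (P$_r$) passes from $S$ to its closure $\overline S$, because $\cR$ is
compact and multiplication by $\one_{A_i}$ is weakly continuous. The main step is that
(Q$_r$) passes to the closure as well.

\begin{lemma}\label{lem:key}
Let $\tau\in(0,T]$, and let a nonempty set $S\subset\overline\cA_1$ satisfy {\rm(P$_r$)} and
{\rm(Q$_r$)} for all $r\in D\cap(0,\tau)$. Then so does $\overline S$.
\end{lemma}

\begin{proof}
Put
\[
\kappa=\sup\Big\{\min_{\nu\in\overline S\cap\Phi_s(\mu)}\delta_s(\nu):\
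\mu\in\overline S,\ s\in D\cap(0,\tau)\Big\}\le(\E\Xi)^{1/2}.
\]
The minima exist by \eqref{fibre}. We must show that $\kappa=0$, and it suffices to prove
$\kappa\le\sqrt\theta\,\kappa$. Fix $\mu\in\overline S$ and $s<r<\tau$ with $s,r\in D$. Write
$m=m_r(\mu)$ and $a=\E_sm$.

\smallskip
{\it Step 1: approximation from $S$.}
Choose $\mu'\in\overline S\cap\Phi_r(\mu)$ with $\delta_r(\mu')\le\kappa$, and $\mu^i\in S$ with
$\mu^i\to\mu'$. Then $\eta_i:=m_r(\mu^i)$ converges weakly to $m$, and
\begin{equation}\label{etabound}
\limsup_i\|\eta_i-a\|\le\lim_iq_r(\mu^i,a)=q_r(\mu',a)\le\kappa+\|m-a\|.
\end{equation}
By (Q$_r$), there are $\tilde\mu^i\in S\cap\Phi_r(\mu^i)$ with $\delta_r(\tilde\mu^i)=0$. They
satisfy $m_r(\tilde\mu^i)=\eta_i$, and $\tilde\mu^i_u\to\mu_u$ for all $u>r$.

\smallskip
{\it Step 2: drawing one of the $\tilde\mu^i$ at random.}
Fix $N$. By Mazur's lemma, there is a finitely supported probability vector $(p_i)_{i\ge N}$
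with $\|\sum_ip_i\eta_i-m\|\le1/N$. Take the partitions of Lemma \ref{lem:mix}, and use
(P$_r$) to paste the $\tilde\mu^i$ along $(A^j_i)_i$. We obtain $\nu^{N,j}\in S$ with
\[
\delta_r(\nu^{N,j})=0,\qquad m_r(\nu^{N,j})=\sum_i\one_{A^j_i}\eta_i .
\]
As $j\to\infty$, Lemma \ref{lem:mix} gives
\begin{align*}
\E_sm_r(\nu^{N,j})&\to\E_s\sum_ip_i\eta_i\quad\text{strongly},\\
\|m_r(\nu^{N,j})-a\|^2&\to\sum_ip_i\|\eta_i-a\|^2,\\
\nu^{N,j}_u&\to\sum_ip_i\tilde\mu^i_u\quad\text{in }\cR_u,\ \text{for all }u>r.
\end{align*}
The last convex combination tends to $\mu_u$ as $N\to\infty$. Since $\prod_{u>r}\cR_u$ is
metrizable, we can choose $j(N)$ so large that $\nu^N=\nu^{N,j(N)}$ satisfies, by
\eqref{etabound},
\[
\|\E_sm_r(\nu^N)-a\|\to0,\qquad\limsup_N\|m_r(\nu^N)-a\|\le\kappa+\|m-a\|,
\]
and $\nu^N_u\to\mu_u$ for all $u>r$. Apply Lemma \ref{lem:limits}(ii) to $\nu^N$ and pass to a
cluster point $\nu^{(r)}$. Then $\nu^{(r)}\in\overline S\cap\Phi_r(\mu)$ and
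\begin{equation}\label{onestep}
q_s(\nu^{(r)},a)\le\sqrt\theta\,\big(\kappa+\|m-a\|\big)+\varpi(r-s).
\end{equation}

\smallskip
{\it Step 3: shrinking the interval.}
Let $r\downarrow s$ in $D$. By Lemma \ref{lem:limits}(i), both $m=m_r(\mu)$ and $a=\E_sm_r(\mu)$
converge strongly to $m_s(\mu)$. Any cluster point $\nu$ of $\nu^{(r)}$ belongs to
$\overline S\cap\Phi_s(\mu)$. By \eqref{fibre} and \eqref{onestep},
\[
\delta_s(\nu)=q_s(\nu,m_s(\mu))\le\sqrt\theta\,\kappa .
\]
Since $\mu$ and $s$ were arbitrary, $\kappa\le\sqrt\theta\,\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sel}]
Call a subset of $\overline\cA_1$ {\it admissible} if it is nonempty and compact, and satisfies
(P$_r$) and (Q$_r$) for all $r\in D$. The set $\{[X]:X\in\cA_n\}$ satisfies (P$_r$) by
assumption, and (Q$_r$) with $\nu=\mu$. So $\overline\cA_n$ is admissible, by Lemma
\ref{lem:key} with $\tau=T$.

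The intersection of a chain of admissible sets is admissible. Indeed, once the given points
and the partition are fixed, each of (P$_r$) and (Q$_r$) asks that the set meet a certain
compact set; for (Q$_r$) this follows from \eqref{fibre}. By Zorn's lemma,
$\bigcap_n\overline\cA_n$ contains a minimal admissible set $M$.

Fix $\tau\in D$ and let $S=\{\mu\in M:\delta_\tau(\mu)=0\}$. It is nonempty by (Q$_\tau$). We
check that $\overline S$ is admissible.
\begin{itemize}
\item Let $r<\tau$. Then $S$ inherits (P$_r$) from $M$, since pasting preserves a zero defect
at $\tau$. It inherits (Q$_r$), since the points of $\Phi_r(\mu)$ all have the coordinate
$\mu_\tau$. Lemma \ref{lem:key} gives both properties for $\overline S$.
\item Let $r=\tau$. Again $S$ satisfies (P$_\tau$), and hence so does $\overline S$. For
$\mu\in\overline S\subset M$, the point supplied by (Q$_\tau$) for $M$ lies in $S$.
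\item Let $r>\tau$. Take the point $\nu\in M$ supplied by (P$_r$) or (Q$_r$) for $M$, and apply
(Q$_\tau$) to it. The result lies in $S$ and has the same coordinates as $\nu$ at all $u\ge r$.
\end{itemize}
By minimality, $\overline S=M$. Thus $\{\delta_\tau=0\}\cap M$ is a dense $G_\delta$ subset of $M$
for every $\tau\in D$. Baire's theorem provides $\mu\in M$ with $\delta_\tau(\mu)=0$ for all
$\tau\in D$.

Since $\mu\in\bigcap_n\overline\cA_n$, there are $X^n\in\cA_n$ with $[X^n]\to\mu$. By
\eqref{meaning}, $X^n(r)\to m_r:=m_r(\mu)$ strongly for all $r\in D$. For any $u\in[0,T)$ and
$r\in D\cap(u,T)$, \eqref{layer} then gives
\[
\limsup_n\|X^n(u)-\E_um_r\|\le\|m_r-\E_um_r\|+\varpi(r-u).
\]
By Lemma \ref{lem:limits}(i), the right side tends to zero as $r\downarrow u$. Hence $X^n(u)$ is
a Cauchy sequence.
\end{proof}

\section{Existence for BDSVIE with continuous coefficients}

In this section we apply Theorem \ref{thm:sel} to equations mollified at a random scale. We
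write $\|\cdot\|_2$ for the $L^2$ norm in $\omega$ and all time variables.

\subsection{Generators independent of $Z(s,t)$}

Assume (H1). In any Euclidean space, let $\pi_n$ be the projection onto the closed ball of
radius $n$, and let $\varphi_n$ be a smooth probability density supported in the ball of
radius $1/n$. Define
\begin{align*}
f_n(t,s,y,z)&=\one_{\{\ell(t,s)\le n\}}\iint f(t,s,\pi_ny-y',\pi_nz-z')\,
\varphi_n(y')\varphi_n(z')\,dy'dz',\\
g_n(t,s,y,z)&=\one_{\{\ell(t,s)\le n\}}\int g(t,s,\pi_ny-y',\pi_nz)\,\varphi_n(y')\,dy'.
\end{align*}
The values of $f$ and $g$ that occur here are bounded by a constant depending on $n$. So $f_n$
and $g_n$ are uniformly Lipschitz in $(y,z)$. They satisfy (H1) with the same $c$ and $\alpha$,
and with $\ell+2c$ in place of $\ell$ on $\Delta$. In the estimates below, $\ell$ denotes this
larger process. For fixed $(\omega,t,s)$, we have $(f_n,g_n)\to(f,g)$ locally uniformly in $(y,z)$.

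Let $\cI_n$ be the set of $(\cF^W_s)$-progressively measurable processes $\iota$ that take
finitely many values, all in $\{n,n+1,\dots\}$. For $\iota\in\cI_1$, Lemma \ref{lem:lip} applies
to the generators
\[
f_{\iota(s)}(t,s,y,z),\qquad g_{\iota(s)}(t,s,y,z).
\]
Let $(Y^\iota,Z^\iota,\lambda^\iota)$ be given by part (ii) of that lemma. Let $F^\iota(t,s)$ and
$G^\iota(t,s)$ be these generators evaluated at $(Y^\iota(s),Z^\iota(t,s))$.

\begin{theorem}\label{thm:main}
Under {\rm(H1)}, BDSVIE \eqref{main} has an M-solution for every
$\psi\in L^2_{\cF_T}(0,T;\R^k)$. More precisely, there are $\iota_n\in\cI_n$ such that
$(Y^{\iota_n},Z^{\iota_n})$ converges in $L^2$ to an M-solution.
\end{theorem}

\begin{proof}
{\it Step 1: selection.}
Let $H=L^2(0,T;\R^k)$ and $X^\iota(u)=\lambda^\iota(\cdot,u)$. By \eqref{param}, this is an
$H$-valued It\^o process with coefficients $F^\iota(\cdot,u)$, $G^\iota(\cdot,u)$ and
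$Z^\iota(\cdot,u)$. Put $\cA_n=\{X^\iota:\iota\in\cI_n\}$.

Integrating \eqref{est1} in $t$ and using \eqref{est2} gives \eqref{dom1} with $\Xi=C\Xi_0$. By
\eqref{ggrowth} and \eqref{est2}, condition \eqref{dom2} holds with
\[
h(u)=C\,\E\Big[\int_0^u\ell(t,u)^2dt+\xi(u)+\Xi_0\Big].
\]
So $\cA_1$ is dominated. Given $\iota_1,\dots,\iota_N\in\cI_n$ and a partition
$(A_i)\subset\cF^W_r$, let $\iota=n$ on $[0,r)$ and $\iota=\sum_i\one_{A_i}\iota_i$ on $[r,T]$. Then
$\iota\in\cI_n$. By Lemma \ref{lem:lip}(iii), $X^\iota(u)=X^{\iota_i}(u)$ on $A_i$ for $u\ge r$. So
$\cA_n$ is stable under pasting.

Theorem \ref{thm:sel} now provides $\iota_n\in\cI_n$. We write $Y^n$ for $Y^{\iota_n}$, and so on.
Since $\lambda^n(\cdot,T)=\psi$, we have in particular that
\begin{equation}\label{conv}
\lambda^n(\cdot,u)\ \text{ converges in }L^2(\Omega\times(0,u))\ \text{ for every }u\in(0,T].
\end{equation}
After passing to a subsequence, $(Y^n,Z^n,F^n,G^n)$ converges weakly in $L^2$ to some
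$(Y,Z,F,G)$.

\smallskip
{\it Step 2: strong convergence of $Y^n$.}
Divide $[0,T]$ into intervals of equal length $\eps$, and let $r(t)$ be the first grid point
greater than $t$. Put $\eta^n(t)=\lambda^n(t,r(t))$ and $a^n(t)=\E_t\eta^n(t)$. By \eqref{conv},
$\eta^n\to\eta$ and $a^n\to a$ in $L^2$ for some $\eta$, where $a(t)=\E_t\eta(t)$.

Apply \eqref{energy} to $\lambda^n(t,\cdot)-a^n(t)$ on $[t,r(t)]$ and integrate in $t$. By
\eqref{est1}, \eqref{est2} and the Cauchy--Schwarz inequality, the term containing $F^n$ is
$O(\sqrt\eps)$, uniformly in $n$. By \eqref{ggrowth}, the term containing $G^n$ exceeds the one
containing $Z^n$ by at most
\[
C\,\E\iint_{0\le s-t\le\eps}\ell(t,s)^2\,ds\,dt+C\eps\|Y^n\|_2^2 .
\]
Hence $\|Y^n-a^n\|_2\le\|\eta^n-a^n\|_2+o(1)$ as $\eps\to0$, uniformly in $n$.

Taking weak limits in \eqref{param} gives
\[
Y(t)-\eta(t)=\int_t^{r(t)}F(t,s)\,ds+\int_t^{r(t)}G(t,s)\dB(s)-\int_t^{r(t)}Z(t,s)\,dW(s).
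\]
So $\|Y-\eta\|_2\to0$ as $\eps\to0$. Also $\|Y-a\|_2\le\|Y-\eta\|_2$, since $Y(t)$ is
$\cG_t$-measurable. Therefore
\[
\limsup_n\|Y^n-Y\|_2\le\|\eta-a\|_2+\|a-Y\|_2+o(1)\le3\|Y-\eta\|_2+o(1).
\]
Letting $\eps\to0$ shows that $Y^n\to Y$ strongly.

\smallskip
{\it Step 3: strong convergence of $Z^n$.}
Local uniform convergence of $(f_n,g_n)$, the growth bounds and Vitali's theorem give the
following. If $z^n\to z$ in $L^2(\Omega\times\Delta)$, then
\begin{equation}\label{vitali}
(f_{\iota_n(s)},g_{\iota_n(s)})(t,s,Y^n(s),z^n(t,s))\to(f,g)(t,s,Y(s),z(t,s))
\quad\text{in }L^2(\Omega\times\Delta).
\end{equation}
For a.e.\ $t$, let $(\lambda^*(t,\cdot),Z^*(t,\cdot))$ be given by Proposition \ref{prop:PP}(i),
with terminal value $\psi(t)$, $b=F(t,s)$ and $\sigma=g(t,s,Y(s),z)$. As in \eqref{est1}, this
pair is square integrable in all variables. Put $G^*(t,s)=g(t,s,Y(s),Z^*(t,s))$. By
\eqref{energy} on $[0,T]$,
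\[
\|Z^n-Z^*\|_2^2\le2\,\E\iint_\Delta\langle\lambda^n-\lambda^*,F^n-F\rangle\,ds\,dt+\|G^n-G^*\|_2^2 .
\]
By \eqref{conv} and bounded convergence, $\lambda^n$ converges strongly in
$L^2(\Omega\times\Delta)$. Since $F^n\to F$ weakly, the first term on the right tends to zero. The
contraction property of $g_n$, together with \eqref{vitali} for $z^n=Z^*$, gives
\[
\|G^n-G^*\|_2\le\sqrt\alpha\,\|Z^n-Z^*\|_2+o(1)\qquad(n\to\infty).
\]
As $\alpha<1$, it follows that $Z^n\to Z^*$ strongly, and so $Z^*=Z$. By \eqref{vitali} with
$z^n=Z^n$, we can pass to the limit in every term of \eqref{main} and \eqref{Mcond}.
\end{proof}

\begin{corollary}\label{cor:bsde}
Assume {\rm(H1)}, and let $\psi$, $f$, $g$ and $\ell$ be independent of $t$. Then the BDSDE
\[
Y(t)=\psi+\int_t^Tf(s,Y(s),Z(s))\,ds+\int_t^Tg(s,Y(s),Z(s))\dB(s)-\int_t^TZ(s)\,dW(s)
\]
has a solution in $L^2_\bF(0,T;\R^k\times\R^{k\times d})$ with $Y$ continuous. If $g=0$, and $f$ and
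$\ell$ are adapted to $(\cF^W_s)$, then BSDE \eqref{bsde} has a square integrable solution
adapted to $(\cF^W_s)$, for every $k\ge1$.
\end{corollary}

\begin{proof}
By uniqueness for \eqref{param}, $Z^n(t,s)=Z^n(s)$ on $\Delta$. Hence $Z(t,s)=Z(s)$ on $\Delta$, and
$Z(\cdot)$ is square integrable by \eqref{est1}, \eqref{est2} and Fatou's lemma. The right side
of the equation is a continuous version of $Y$. In the second case, all the Picard iterates
in Lemma \ref{lem:lip} can be taken adapted to $(\cF^W_s)$, because $\iota_n$ is. So $(Y^n,Z^n)$
and its limit are adapted too.
\end{proof}

\subsection{Generators depending on $Z(s,t)$}

We turn to the general equation of \cite{SWX},
\begin{equation}\label{typeII}
\begin{split}
Y(t)=\psi(t)&+\int_t^Tf(t,s,Y(s),Z(t,s),Z(s,t))\,ds\\
&+\int_t^Tg(t,s,Y(s),Z(t,s),Z(s,t))\dB(s)-\int_t^TZ(t,s)\,dW(s).
\end{split}
\end{equation}

\begin{itemize}
\item[{\bf(H2)}] For each $\zeta\in\R^{k\times d}$, the maps $f(t,s,y,z,\zeta)$ and $g(t,s,y,z,\zeta)$
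satisfy (H1), with $\ell$, $c$ and $\alpha$ independent of $\zeta$. The map $f$ is $c$-Lipschitz in
$z$. For a bounded nondecreasing function $\varrho$ with $\varrho(0+)=0$,
\[
|f(t,s,y,z,\zeta)-f(t,s,y,z,\zeta')|+|g(t,s,y,z,\zeta)-g(t,s,y,z,\zeta')|\le\varrho(|\zeta-\zeta'|).
\]
\end{itemize}

\begin{theorem}\label{thm:M}
Under {\rm(H2)}, BDSVIE \eqref{typeII} has an M-solution for every
$\psi\in L^2_{\cF_T}(0,T;\R^k)$.
\end{theorem}

\begin{proof}
Define $f_n$ and $g_n$ as before, treating $\zeta$ like $y$, and then replace their argument
$\zeta$ by $\zeta\one_{\{s-t>1/n\}}$. These maps keep the Lipschitz constants $c$ and $\sqrt\alpha$ in
$z$, and the modulus $\varrho$ in $\zeta$.

Let $\iota\in\cI_1$ be bounded by $N$. The mollified equation involves $Z(s,t)$ only for
$s>t+1/N$, and $Z(s,t)$ is determined from $Y(s)$ by \eqref{Mcond}. We can therefore solve it
by Lemma \ref{lem:lip} on successive intervals of length $1/N$, starting from $T$ and treating
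$Z(s,t)$ as known. The resulting M-solution $(Y^\iota,Z^\iota)$ and its process $\lambda^\iota$ satisfy
\eqref{est1} and \eqref{est2}, because the growth bounds do not involve $\zeta$.

If $\iota=\iota'$ on $A\times[r,T]$ with $A\in\cF^W_r$, then $Y^\iota=Y^{\iota'}$ on $A\times[r,T]$. This
follows from Lemma \ref{lem:lip}(iii) by induction over the same intervals, with $N$ a common
bound. Indeed, for $r\le t<s$, the process $\one_AZ(s,t)$ is the integrand in the representation
of $\one_AY(s)$.

Pasting does change $Z(s,t)$ for $t<r$, so we apply Theorem \ref{thm:sel} to other processes
than $\lambda^\iota$. Let $(\zeta_j)$ be dense in $L^2_\bF(\Delta;\R^{k\times d})$. Let $\lambda^\iota_j$ solve
\eqref{param} with input $Y^\iota$ and with the generators $f_{\iota(s)}$, $g_{\iota(s)}$ evaluated at
$\zeta=\zeta_j(t,s)$. With $B^1$ the first component of $B$, let
\[
\beta^\iota(u)=\E_u\int_u^TY^\iota(s)\,d\overleftarrow{B}{}^1(s)
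=\int_u^T\E_uY^\iota(s)\,d\overleftarrow{B}{}^1(s).
\]
This is the It\^o process with terminal value $0$, $F=0$ and $G=(Y^\iota,0,\dots,0)$. Set
\[
X^\iota(u)=\big(\beta^\iota(u),(2^{-j}\lambda^\iota_j(\cdot,u))_{j\ge1}\big)
\in\R^k\oplus\bigoplus_{j\ge1}L^2(0,T;\R^k).
\]
As in Step 1 above, the families $\{X^\iota:\iota\in\cI_n\}$ are dominated, by \eqref{energy} and
\eqref{ggrowth}--\eqref{est2}. They are stable under pasting, by the preceding paragraph and
Lemma \ref{lem:lip}(iii). Take $\iota_n\in\cI_n$ from Theorem \ref{thm:sel}, and put
$\zeta^n(t,s)=Z^n(s,t)$ on $\Delta$.

Fix $u\in(0,T)$. By \eqref{Mcond} and It\^o's isometry,
\[
\E\int_0^u\!\!\int_u^T|\zeta^n-\zeta^{n'}|^2\,ds\,dt
\le\E\int_u^T|\E_u(Y^n(s)-Y^{n'}(s))|^2ds=\|\beta^n(u)-\beta^{n'}(u)\|^2 .
\]
So $\zeta^n$ converges in $L^2$ on $(0,u)\times(u,T)$. By \eqref{energy}, the Lipschitz bounds in $z$
and Gronwall's lemma,
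\[
\E\int_0^u|\lambda^n(t,u)-\lambda^n_j(t,u)|^2dt
\le C\,\E\int_0^u\!\!\int_u^T\varrho(|\zeta^n-\zeta_j|)^2\,ds\,dt .
\]
The upper limit in $n$ of the right side is as small as we wish for a suitable $j$, and
$\lambda^n_j(\cdot,u)$ converges for each $j$. This proves \eqref{conv}.

Step 2 above uses only \eqref{conv} and the growth bounds, so $Y^n\to Y$ strongly along a
subsequence. By \eqref{Mcond}, $\zeta^n$ then converges in $L^2(\Omega\times\Delta)$ to some $\zeta$.
Step 3 now applies, with $\zeta^n$ as the last argument of the mollified generators and $\zeta$ as
the last argument of $f$ and $g$.
\end{proof}

\begin{remark}
We do not know whether Theorem \ref{thm:M} holds with linear growth in $\zeta$, or with $f$ merely
continuous in $z$. The proofs of both existence theorems are nonconstructive.
\end{remark}

\section{An equation of Tsirelson type}

In this section $k=d=l=1$. We show that the solutions of Theorem \ref{thm:main} may be forced to
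depend on $W$. The construction is a continuous Volterra version of the example of Tsirelson
\cite{Tsi}, and the argument with characters is the classical one; see Yor \cite{Yor}.

Let $J_1,J_2,\dots$ be disjoint open intervals in $(0,T)$, ordered from left to right and
converging to $T$. Let $I_n\subset J_n$ be compact intervals of positive length. Choose
continuous functions as follows:
\begin{itemize}
\item $\chi_n:[0,T]\to[0,1]$, equal to $1$ on $I_n$ and to $0$ outside $J_n$;
\item a probability density $w_n$ vanishing outside $I_n$;
\item $\phi_n:\R\to[0,1]$ of period $1$, with $\phi_n(x)=x$ for $0\le x\le1-2^{-n-3}$.
\end{itemize}
Put $\sigma_n=(\int w_{n+1}^2ds)^{-1/2}$, and take $a_n>0$ with
$a_n(1+\sigma_n)\max w_{n+1}\le2^{-n}$. Define
\begin{equation}\label{tsi}
f(t,s,y)=\sum_{n\ge1}a_n\chi_n(t)w_{n+1}(s)\,\phi_n\Big(\frac{y}{a_{n+1}}\Big),\qquad
g(t,s)=\sum_{n\ge1}a_n\sigma_n\chi_n(t)w_{n+1}(s).
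\end{equation}
The series converge uniformly, so $f$ and $g$ are deterministic, bounded and uniformly
continuous. They satisfy (H1), and also the hypotheses of \cite[Theorem 4.5]{SWX}.

\begin{theorem}\label{thm:tsi}
Let $\psi=0$, and let $f$ and $g$ be given by \eqref{tsi}. Then BDSVIE \eqref{main} has a solution,
but equation \eqref{fwd} has no solution in $L^2_\bF(0,T;\R)$. Consequently, for every solution of
\eqref{main}, $Z$ is nonzero in $L^2_\bF(\Delta;\R)$ and $Y$ is not a function of $B$ alone.
\end{theorem}

\begin{proof}
Existence is Theorem \ref{thm:main}. Suppose that $Y\in L^2_\bF(0,T;\R)$ solves \eqref{fwd}. Put
\[
\gamma_n=\sigma_n\int_0^Tw_{n+1}(s)\,dB(s),\qquad
\eta_n=\int_0^Tw_{n+1}(s)\,\phi_n\Big(\frac{Y(s)}{a_{n+1}}\Big)ds+\gamma_n .
\]
The $\gamma_n$ are independent standard normal variables. The equation gives $Y=a_n\eta_n$ a.e.\ on
$I_n$, so
\[
\eta_n=\phi_n(\eta_{n+1})+\gamma_n,\qquad n\ge1 .
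\]
Let $\mathcal K_n=\cF^W_T\vee\cF^B_{0,\max I_n}$. Then $\gamma_1,\dots,\gamma_{n-1}$ are
$\mathcal K_n$-measurable. By its definition, $\eta_{n+1}$ is measurable for
$\cF^W_T\vee\cF^B_{\min I_{n+2},T}$. Hence $\gamma_n$ is independent of
$\mathcal K_n\vee\sigma(\eta_{n+1})$.

The density of a standard normal variable modulo $1$ is at most $2$. By independence, the same
is true of each $\eta_n$. So $\phi_n(\eta_{n+1})\equiv\eta_{n+1}\pmod1$ for all $n$, outside an event
of probability at most $\sum_{n\ge1}2\cdot2^{-n-3}=1/4$. Outside this event,
\[
\eta_1\equiv\gamma_1+\dots+\gamma_n+\eta_{n+1}\pmod1\qquad\text{for all }n.
\]
Since $\E e^{2\pi i\gamma_n}=e^{-2\pi^2}$, it follows that
\[
\E\,\big|\E[e^{2\pi i\eta_1}\,|\,\mathcal K_n]\big|\le e^{-2\pi^2}+2\cdot\tfrac14<1\qquad\text{for all }n.
\]
But $\mathcal K_n$ increases to $\cF^W_T\vee\cF^B_{0,T}$, for which $\eta_1$ is measurable. By
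martingale convergence the left side tends to $1$, a contradiction.

Thus no solution of \eqref{main} has $Z=0$ on $\Delta$. If $Y$ were a function of $B$ alone, then
\eqref{main} would make $\int_t^TZ(t,s)\,dW(s)$ measurable for $\cG_t$. Its conditional
expectation given $\cG_t$ is zero, so we would have $Z=0$ on $\Delta$.
\end{proof}

\begin{remark}
In this example, any deterministic Lipschitz approximations of $f(t,s,y)$ and $g(t,s)$ have
solutions that are functions of $B$ alone. No subsequence of them can converge in measure to a
solution of \eqref{main}. This applies in particular to the inf-convolutions used in
\cite[Section 4.2]{SWX}. It also shows that the indices $\iota_n$ in Theorem \ref{thm:main} cannot
in general be deterministic.
\end{remark}

Finally, neither uniqueness nor minimality can be added to Theorem \ref{thm:main}, even under the
hypotheses of \cite[Theorem 4.5]{SWX}.

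\begin{example}
Let $T=2$, $\psi=0$, $g=0$ and
\[
f(t,s,y)=2\,b(t)\one_{\{s\ge1\}}\sqrt{y^+},\qquad b(t)=\min(1,2t-1).
\]
With $Z=0$, both $Y_1(t)=0$ and $Y_2(t)=b(t)(2-\max(t,1))^2$ solve \eqref{main}. A minimal solution
would satisfy $Y\le Y_1=0$. Then $f$ vanishes along it, and applying $\E_t$ to the equation gives
$Y=0$. This contradicts $Y\le Y_2$, because $Y_2<0$ on $[0,1/2)$.
\end{example}

\end{document}
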